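# On State-Space Duality for Krylov Recurrences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Faber–Manteuffel theorem identifies the matrices whose orthonormal Krylov bases obey one short recurrence. Barth and Manteuffel (2000) gave a sufficient condition for several coupled short recurrences, and to our knowledge the general converse has remained open. We settle it by treating the Gram–Schmidt step as a state-space model. Suppose a recurrence uses the last $s+1$ basis vectors and $N$ auxiliary vectors, and the minimal polynomial of $A$ has degree at least $2N+s+3$. Then: (i) such a recurrence exists for every starting vector if and only if some polynomials $a\ne0$, $q\neq0$ and $p$ satisfy
$$\deg a+\max(\deg q,\deg p-s)+\operatorname{rank}\big(a(A)^*(A^*q(A)-p(A))\big)\le N;$$
(ii) it can then be rewritten in masked-attention form with the same number of stored vectors; (iii) for large degree, all examples come from Hermitian or unitary structure; and (iv) the degree threshold is sharp, and the factor $a$, which the Barth–Manteuffel condition lacks, cannot be dropped.

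## 1 Introduction

The Arnoldi process orthonormalizes the sequence $v,Av,A^2v,\dots$. In general each new vector must be orthogonalized against all earlier ones, so storage grows linearly and work grows quadratically with the number of steps. For Hermitian $A$ the process collapses to the three-term Lanczos recurrence.

Faber and Manteuffel (1984) determined when such a collapse occurs. If the minimal polynomial has degree greater than $s+2$, then an $(s+2)$-term recurrence exists for all $v$ exactly when $A^*=p(A)$ with $\deg p\le s$.

This theorem does not cover recurrences that keep auxiliary vectors. Unitary matrices, for example, need only one such vector (Gragg, 1993), although their single recurrence is usually long. Barth and Manteuffel (2000) showed that a few auxiliary vectors suffice whenever $A^*q(A)-p(A)$ has low rank for polynomials $p,q$ of low degree. This leaves the question of which matrices have a short multiple recurrence.

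Structured state-space duality suggests a way to answer it. The Gram–Schmidt step is a causal linear map of the basis vectors, and the auxiliary vectors are a hidden state for that map. Hu et al. (2025) show that the ranks of the lower-left blocks of a causal kernel give its state dimension, and that the number of its *new columns* gives the width of its attention form. We apply both criteria to the Arnoldi kernel.

**Contributions.**

- **Exact Characterization (Section 4.1).** We compute every lower-left rank of the Arnoldi kernel for almost every starting vector. This gives a necessary and sufficient condition for a recurrence with $N$ auxiliary vectors. The case $N=0$ is the Faber–Manteuffel theorem, which our proof does not assume.
- **Attention Dual (Section 4.2).** We characterize exactly when the auxiliary vectors can be running sums, as in the Barth–Manteuffel scheme. General state matrices never save a vector over that scheme.
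- **Hermitian or Unitary Structure (Section 4.3).** For large degree, the condition reduces to a Hermitian or unitary one. This also identifies the Hessenberg matrices whose low rank structure survives all shifted QR steps.
- **A Larger Class (Section 5).** Some $n\times n$ matrices need only two auxiliary vectors, while the Barth–Manteuffel condition asks for at least $n/2$.

**Organization.** Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 contains the results and Section 5 their limits. The two longer proofs are in Appendix A.

**Notations.** We fix $A\in\mathbb C^{n\times n}$ and any inner product on $\mathbb C^n$, linear in its first argument. The adjoint of $A$ is $A^*$. The minimal polynomial $\mu$ of $A$ has degree $d$, and $A$ is *nonderogatory* if $d=n$. We write $P_j$ for the polynomials of degree less than $j$, with $\deg0=-\infty$. Put
$$K_j(v)=\{f(A)v:f\in P_j\},\qquad Z(v)=K_d(v).$$
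A vector $v$ is *full* if $\dim Z(v)=d$. All vectors outside a proper algebraic subset are full. Division with remainder gives
$$Z(v)=K_{\deg f}(v)+f(A)Z(v)\qquad(f\ne0).\tag{1.1}$$
We write $\Pi_W$ for the orthogonal projection onto $W$, and $\operatorname{rk}(X,W)=\dim\Pi_WX$. This is the rank of the matrix of inner products between spanning sets of $X$ and $W$, so it is symmetric in $X$ and $W$.

## 2 Related Work

**Single Recurrences.** Liesen and Strakoš (2008) give the form of the Faber–Manteuffel theorem quoted above, and they survey its extensions. Faber, Liesen and Tichý (2008) give further proofs. We borrow from this literature the idea of comparing the starting vectors $v$ and $(A-\lambda I)v$.

**Multiple Recurrences.** Jagels and Reichel (1994) treat shifted unitary matrices. The closest work to ours is that of Barth and Manteuffel (2000), and Proposition 4.1 extends their polynomial-division argument. Beckermann and Reichel (2008) and Beckermann, Mertens and Vandebril (2018) develop algorithms within their class. These are sufficiency results. We know of necessary conditions only for restricted forms of recurrence (Barth, 1996). Liesen (2007) studies normal matrices with $A^*=r(A)$ for a rational function $r$, using the bound of Khavinson and Neumann (2006). Section 4.3 reaches a similar conclusion without assuming normality or any identity for $A^*$.

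**Semiseparable Kernels and Attention.** Realization by block ranks is classical (Dewilde and van der Veen, 1998), and counting new columns is a form of the triangular minimal rank formula (Woerdeman, 1989). Dao and Gu (2024) and Hu et al. (2025) develop these facts into a duality between recurrences and attention. Hermitian and unitary matrices with low-rank corrections are known to keep a semiseparable structure under QR steps (Delvaux and Van Barel, 2006; Bini et al., 2007). Corollary 4.1 is a converse.

## 3 Background

### 3.1 Semiseparable Matrices

For a lower triangular $T\times T$ matrix $M$, let $M^{(t)}$ be the block with rows $t,\dots,T$ and columns $1,\dots,t$. Column $t$ is *new* if the last column of $M^{(t)}$ is outside the span of its other columns.

**Proposition 3.1** (Hu et al., 2025, Propositions 4.1 and 4.2).

(a) There are $\Lambda_t\in\mathbb C^{N\times N}$ and $b_t,c_t\in\mathbb C^N$ with $M_{t,i}=c_t^\top\Lambda_t\cdots\Lambda_{i+1}b_i$ for all $i\le t$ if and only if every $M^{(t)}$ has rank at most $N$.

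(b) There are $b_t,c_t\in\mathbb C^N$ with $M_{t,i}=c_t^\top b_i$ for all $i\le t$ if and only if $M$ has at most $N$ new columns.

The source works over $\mathbb R$, but the statements hold over any field. In (b) we have absorbed its nonvanishing mask into $b_i$ and $c_t$. Section 4 needs only the two "only if" parts. In (a), the block $M^{(t)}$ factors through $\mathbb C^N$. In (b), the new columns index linearly independent columns of the full matrix $(c_t^\top b_i)$.

### 3.2 The Arnoldi Process as a State-Space Model

Let $v\ne0$ and $g=\dim Z(v)$. Gram–Schmidt applied to $v,Av,\dots$ gives an orthonormal basis $v_1,\dots,v_g$ of $Z(v)$. Put $h_{ij}=\langle Av_j,v_i\rangle$.

Fix $s\ge0$. The *Arnoldi kernel* $M_s(v)$ is the lower triangular matrix with entries
$$M_{t,i}=h_{i,t+s+1},\qquad 1\le i\le t\le g-s-2.$$
For $j=t+s+1$, the Arnoldi step reads
$$h_{j+1,j}v_{j+1}=Av_j-\sum_{i=j-s}^jh_{ij}v_i-y_t,\qquad y_t=\sum_{i\le t}M_{t,i}v_i.$$

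**Definition 3.1** ($(s,N)$-Recurrence). The matrix $A$ *admits an $(s,N)$-recurrence* if for every $v\ne0$ there are $\Lambda_t\in\mathbb C^{N\times N}$ and $b_t,c_t\in\mathbb C^N$ such that
$$X_0=0,\qquad X_t=X_{t-1}\Lambda_t^\top+v_tb_t^\top,\qquad y_t=X_tc_t.$$
The $N$ columns of $X_t$ are the auxiliary vectors. The coefficients may depend on $A$ and $v$ in any way. The recurrence is *additive* if every $\Lambda_t$ is the identity.

Since the $v_i$ are independent, the general and additive recurrences are exactly the representations (a) and (b) of $M_s(v)$ in Proposition 3.1. The case $N=0$ is the classical $(s+2)$-term recurrence.

**Remark 3.1** (Arbitrary Storage Schemes). The case $s=0$ covers any scheme that keeps $N+1$ vectors and forms linear combinations. Let $Y_j$ be the span of the vectors held just before $Av_j$ is computed. Thus
$$v_j\in Y_j\subseteq K_j(v),\qquad Y_{j+1}\subseteq Y_j+\mathbb CAv_j.$$
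Since $v_{j+1}\notin Y_j$, we have $Y_j+\mathbb CAv_j=Y_j+\mathbb Cv_{j+1}$. By induction, $Av_l\in Y_j+\operatorname{span}(v_{j+1},\dots,v_g)$ for $j\le l<g$. Projecting onto $K_{j-1}(v)$ gives $\operatorname{rank}M_0(v)^{(j-1)}\le N$.

## 4 Main Theory

We characterize general recurrences in Section 4.1 and additive ones in Section 4.2. Section 4.3 simplifies the condition when $d$ is large.

### 4.1 Matrices with Short Multiple Recurrences

**Definition 4.1** (Cost). A *triple* $(a,p,q)$ consists of polynomials with $a\ne0$ and $q\ne0$. Its *$s$-cost* is
$$\deg a+\max(\deg q,\deg p-s)+\operatorname{rank}\big(a(A)^*(A^*q(A)-p(A))\big).$$
We write $\kappa_s(A)$ for the least $s$-cost of a triple.

For example, $(1,x,1)$ has $1$-cost $0$ when $A$ is Hermitian, and $(1,1,x)$ has $0$-cost $1$ when $A$ is unitary.

**Proposition 4.1** (Sufficiency). Suppose $(a,p,q)$ has $s$-cost at most $N$, and put $e=\max(0,\deg p-\deg q-s)$. Then $A$ admits an additive $(s+e,N-e)$-recurrence, and hence an $(s,N)$-recurrence.

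*Proof.* Put $E=A^*q(A)-p(A)$ and fix $v\neq0$. Write $v_i=\pi_i(A)v$ with $\deg\pi_i=i-1$. Divide $\pi_i=qf_i+g_i$ with $\deg g_i<\deg q$. Then
$$A^*v_i=(pf_i)(A)v+Ef_i(A)v+A^*g_i(A)v.$$
The first term lies in $K_{i+s+e}(v)$. The projection $z_i$ of the other two terms onto $Z(v)$ lies in the space
$$Y=\Pi_{Z(v)}E\,\mathbb C^n+\Pi_{Z(v)}A^*K_{\deg q}(v),$$
which does not depend on $i$. By (1.1) with $f=a$,
$$\dim Y\le\deg a+\operatorname{rank}(a(A)^*E)+\deg q\le N-e.$$
For $j>i+s+e$ we have $h_{ij}=\langle v_j,A^*v_i\rangle=\langle v_j,z_i\rangle$. Expanding this in an orthonormal basis of $Y$ gives the additive recurrence.

An $(s+1,N-1)$-recurrence with states $X_t$ gives an $(s,N)$-recurrence with states $[X_{t-1}\ \ v_t]$. Applying this $e$ times proves the last claim. ∎

The next theorem shows that a typical Arnoldi kernel has no other source of rank deficiency.

**Theorem 4.1** (Rank Profile). Let $T=d-s-2\ge1$. For almost every $v\in\mathbb C^n$ and all $1\le t\le T$,
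$$\operatorname{rank}M_s(v)^{(t)}=\min\{t,\ T+1-t,\ \kappa_s(A)\}.$$

*Proof.* See Appendix A.1. ∎

**Theorem 4.2** (Faber–Manteuffel Theorem for Multiple Recurrences). Let $d\ge2N+s+3$. Then $A$ admits an $(s,N)$-recurrence if and only if $\kappa_s(A)\le N$. If $\kappa_s(A)>N$, then almost every starting vector has no such recurrence.

*Proof.* Sufficiency is Proposition 4.1. Suppose $\kappa_s(A)>N$. Since $T\ge2N+1$, Theorem 4.1 gives $\operatorname{rank}M_s(v)^{(N+1)}=N+1$ for almost every $v$. Proposition 3.1(a) then excludes the recurrence. ∎

**Remark 4.1** (Special Cases).

- Cost $0$ means $A^*=p(A)$ with $\deg p\le s$.
- If $A$ is nonderogatory, we may take $a=1$, because $\dim\ker a(A)^*\le\deg a$. So the Barth–Manteuffel condition is necessary for these matrices.
- If $A$ is normal, then $\kappa_s(A)\le N$ exactly when $A^*q(A)=p(A)$ for some nonzero $q\in P_{N+1}$ and some $p\in P_{N+s+1}$. Indeed, given a triple, $E=A^*q(A)-p(A)$ is nonzero on at most $\deg a+\operatorname{rank}(a(A)^*E)$ eigenspaces. Multiply $p$ and $q$ by the polynomial with those eigenvalues as simple roots.

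### 4.2 Recurrences with Masked Attention Duals

A general state-space model need not have an attention form of the same width (Hu et al., 2025, Section 5). For the Arnoldi process, the only obstruction is that some auxiliary vectors may be serving as copies of recent basis vectors.

**Theorem 4.3** (State-Space Duality for the Arnoldi Process). Let $d\ge2N+s+3$.

(a) $A$ admits an additive $(s,N)$-recurrence if and only if some triple with $\deg p\le\deg q+s$ has $s$-cost at most $N$.

(b) $A$ admits an $(s,N)$-recurrence if and only if it admits an additive $(s+e,N-e)$-recurrence for some $0\le e\le N$.

*Proof.* **Part 1: Sufficiency in (a), and (b).** Sufficiency in (a) is Proposition 4.1 with $e=0$. Statement (b) follows from Theorem 4.2, Proposition 4.1 and the last paragraph of its proof.

**Part 2: Necessity in (a).** Theorem 4.2 gives $\kappa_s(A)\le N$. Take a triple of least $s$-cost, and suppose that $\deg p>\deg q+s$. Its $(s+1)$-cost is smaller by one, so $\kappa_{s+1}(A)<\kappa_s(A)$.

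Choose a full $v$ as in Theorem 4.1, and let $t\le N+1$. Then $M_s(v)^{(t)}$ has rank $\min\{t,\kappa_s(A)\}$. Deleting its last column leaves $M_{s+1}(v)^{(t-1)}$, which is empty if $t=1$. By Propositions 4.1 and 3.1(a), this block has rank at most $\min\{t-1,\kappa_{s+1}(A)\}$, which is strictly smaller. So the first $N+1$ columns of $M_s(v)$ are new. This contradicts Proposition 3.1(b). ∎

### 4.3 Matrices of Large Degree

**Theorem 4.4** (Hermitian or Unitary Structure). Let $d\ge\max\{2N+s+3,\ (s+N)^2+2\}$. Then $A$ admits an $(s,N)$-recurrence if and only if there are $B=\alpha A+\beta I$ with $\alpha\ne0$, and nonzero polynomials $a,b$, such that
$$\deg a+\deg b+\operatorname{rank}\big(a(A)^*(B^*-B)\,b(A)\big)\le N-\max(0,1-s)$$
or
$$\deg a+\deg b+\operatorname{rank}\big(a(A)^*(B^*B-I)\,b(A)\big)\le N-1.$$
If $A$ is nonderogatory, we may take $a=b=1$.

*Proof.* See Appendix A.2. ∎

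**Corollary 4.1** (Rank Structure Under QR Steps). Let $H$ be an unreduced upper Hessenberg matrix of order $n\ge\max\{2N+3,N^2+2\}$. Suppose that, after any finite sequence of shifted QR steps, all blocks strictly above the diagonal have rank at most $N$. Then some $B=\alpha H+\beta I$ with $\alpha\ne0$ satisfies
$$\operatorname{rank}(B^*-B)\le N-1\quad\text{or}\quad\operatorname{rank}(B^*B-I)\le N-1.$$

*Proof.* The vector $e_1$ is cyclic, so $H$ is nonderogatory. Take shifts $\lambda_i$ outside the spectrum. By the implicit Q theorem, the resulting iterate is the matrix $(h_{ij})$ for $v=\prod_i(H-\lambda_iI)e_1$, up to a diagonal unitary similarity. Every full vector is a multiple of such a $v$. Theorem 4.1 with $s=0$ and $t=N+1$ gives $\kappa_0(H)\le N$. Now apply Proposition 4.1 and Theorem 4.4. ∎

## 5 Limitations of the Characterization

**Impossibility of Dropping the Factor $a$.** For derogatory matrices, the Barth–Manteuffel condition can be far from necessary.

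**Proposition 5.1.** Let $S=\operatorname{diag}(2,3,\dots,k+1)$, and use the standard inner product. The $2k\times2k$ matrix
$$A=\begin{pmatrix}S&I\\0&I\end{pmatrix}$$
has $d=k+1$ and admits an additive $(1,2)$-recurrence. However, for all $p$ and all $q\ne0$,
$$\deg q+\operatorname{rank}(A^*q(A)-p(A))\ge k.$$

*Proof.* The matrix is diagonalizable with $k+1$ distinct eigenvalues. The range of $A-I$ is the first coordinate block, on which the compression of $A^*-A$ vanishes. Hence $(A-I)^*(A^*-A)(A-I)=0$. The triple $(x-1,\ x(x-1),\ x-1)$ therefore has $1$-cost $2$, and Proposition 4.1 applies with $e=0$.

The lower-left block of $A^*q(A)-p(A)$ is $q(S)$, whose rank is at least $k-\deg q$. ∎

**Impossibility of Lowering the Degree Threshold.** If $d\le2N+s+2$, every block $M_s(v)^{(t)}$ has at most $N$ rows or at most $N$ columns. So every such matrix admits an $(s,N)$-recurrence, by Proposition 3.1(a).

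Now let $d=2N+s+2$ and $A=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. The equations $\bar\lambda_iq(\lambda_i)=p(\lambda_i)$, for $q\in P_{N+1}$ and $p\in P_{N+s+1}$, form a square homogeneous system. Its determinant is a nonzero polynomial in $\lambda,\bar\lambda$, because replacing $\bar\lambda_i$ by $\lambda_i^{N+s+1}$ gives a Vandermonde determinant up to sign. By Remark 4.1, $\kappa_s(A)>N$ for almost all eigenvalues. So Theorem 4.2 fails at this degree for every $s$ and $N$.

**Remark 5.1** (Scope). Like the Faber–Manteuffel theorem, our results concern the existence of recurrences in exact arithmetic. We do not study their stability or the cost of finding their coefficients. Starting vectors range over $\mathbb C^n$ even when $A$ is real. We do not know whether the quadratic threshold in Theorem 4.4 can be made linear.

## 6 Conclusion

The Arnoldi process is a state-space model, and its state dimension is the number of auxiliary vectors it needs. Whenever the degree is large enough for the question to be nontrivial, this number is $\kappa_s(A)$. The Barth–Manteuffel condition is thus necessary for nonderogatory matrices, and one extra polynomial factor makes it necessary for all matrices. Recent basis vectors together with running sums already achieve the least possible storage.

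## Appendix A: Proofs for Section 4

### A.1 Rank Profile of the Arnoldi Kernel

We first decouple the two arguments of the inner product (Lemma A.1). We then find a rational function for each suitable pair of cyclic subspaces (Lemmas A.2 and A.3). Finally we show that one rational function serves all pairs (Lemmas A.4 and A.5).

Fix $1\le t\le T=d-s-2$, and put $Y(v)=K_{t+s}(v)+A^*K_t(v)$. For full $v$, the components of $A^*v_1,\dots,A^*v_t$ along $v_{t+s+1},\dots,v_{d-1}$ are the conjugates of the entries of $M_s(v)^{(t)}$. Hence
$$\operatorname{rk}\big(Y(v),K_{d-1}(v)\big)=t+s+\operatorname{rank}M_s(v)^{(t)}.\tag{A.1}$$
Lemmas A.1 and A.3 use the hypothesis
$$N<t\le T-N,\qquad\operatorname{rank}M_s(v)^{(t)}\le N\ \text{ for all full }v.\tag{A.2}$$
It implies $d-s\ge2N+3$.

**Lemma A.1** (Decoupling). Under (A.2), $\operatorname{rk}(Y(v),Z(w))\le t+s+N$ for all $v$ and all full $w$.

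*Proof.* **Step 1: Polarize.** The number $\operatorname{rk}(Y(v),K_{d-1}(w))$ is the rank of the matrix whose row $k$, for $0\le k<d-1$, has entries
$$\langle A^lv,A^kw\rangle\quad(0\le l<t+s),\qquad\langle A^*A^lv,A^kw\rangle\quad(0\le l<t).$$
Each minor is a polynomial $F(v,\bar w)$. For minors of order $t+s+N+1$, (A.1) and continuity give $F(v,\bar v)=0$ for all $v$. A polynomial with this property is identically zero. Thus
$$\operatorname{rk}(Y(v),K_{d-1}(w))\le t+s+N\qquad\text{for all }v,w.$$

**Step 2: Add the last Krylov vector.** Let $w$ be full. Let $L$ be the space of functionals $z\mapsto\langle z,y\rangle$ on $Z(w)$, with $y\in Y(v)$. For $\lambda\in\mathbb C$, define the functional $\varepsilon_\lambda(f(A)w)=f(\lambda)$, where $f\in P_d$. Its kernel is $K_{d-1}((A-\lambda I)w)$.

By Step 1, the restriction of $L$ to this hyperplane has dimension at most $t+s+N$. In particular $\dim L\le t+s+N+1\le d-1$.

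If $\dim L>t+s+N$, then none of these restrictions is injective, so $L$ contains every $\varepsilon_\lambda$. These functionals span a space of dimension $d$, by the Vandermonde determinant. This is a contradiction. ∎

**Lemma A.2** (Convexity). Let $Z$ be an $A$-invariant subspace. Let $\Phi_1,\dots,\Phi_m$ be linear maps from $Z$ to a common space, and let $s_1,\dots,s_m\ge0$. For $u\in Z$ and $j\geq 0$, put
$$S_j(u)=\Big\{(f_1,\dots,f_m):f_l\in P_{j+s_l},\ \sum_l\Phi_lf_l(A)u=0\Big\}.$$
Then $\sigma_j=\min_{u\in Z}\dim S_j(u)$ is nondecreasing and convex in $j$.

*Proof.* Monotonicity is clear. Each minimum is attained on a dense Zariski-open subset of $Z$. Fix $j\ge1$ and a number $\lambda$ outside the spectrum of $A$. Choose $u$ so that both $u$ and $u'=(A-\lambda I)u$ attain the minima at $j-1$, $j$ and $j+1$.

The space $S_{j+1}(u)$ contains $S_j(u)$ and $(x-\lambda)S_j(u')$. Their intersection is $(x-\lambda)S_{j-1}(u')$. Hence $\sigma_{j+1}\ge2\sigma_j-\sigma_{j-1}$. ∎

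Call $(v,w)$ *regular* if $\det(\langle A^lv,A^kw\rangle)_{0\le k,l<d}\ne0$. Then $v$ and $w$ are full, and $\Pi_{Z(w)}$ maps $Z(v)$ bijectively onto $Z(w)$. The pair $(v,v)$ is regular whenever $v$ is full.

For a rational function $r=p/q$ in lowest terms, put
$$\delta(r)=\max(\deg q,\deg p-s),\qquad E_r=A^*q(A)-p(A).$$
The matrix $E_r$ is defined up to a nonzero scalar. For $A$-invariant subspaces $V$ and $W$, define
$$C_r(V,W)=\delta(r)+\max_{v\in V,\,w\in W}\operatorname{rk}\big(E_rZ(v),Z(w)\big).$$
If $V$ and $W$ are cyclic, the maximum equals $\operatorname{rk}(E_rV,W)$.

**Lemma A.3** (Existence on Cyclic Subspaces). Under (A.2), every regular pair $(v,w)$ has a rational function $r$ with $C_r(Z(v),Z(w))\le N$.

*Proof.* Put $Z=Z(v)$, $\Pi=\Pi_{Z(w)}$ and $D=d-s$. Apply Lemma A.2 to
$$S_j(u)=\{(f,g)\in P_j\times P_{j+s}:\Pi(A^*f(A)-g(A))u=0\},\qquad u\in Z.$$

**Step 1: Count the shortest relations.** Regularity gives $\sigma_0=0$. It also gives $\sigma_D=D$: the defining map has a domain of dimension $D+d$, and it is onto $Z(w)$ when $u$ is full. Lemma A.1 gives $\sigma_t\ge t-N$.

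Thus $\rho_j=j-\sigma_j$ is a concave integer sequence with $\rho_0=\rho_D=0$ and $\rho_t\le N$. Let $c$ be the largest index with $\sigma_c=0$. Then $c<t$, and all increments of $\rho$ after $c$ are nonpositive.

If $\rho_{t+1}<\rho_t$, concavity would give $\rho_D\le N-(D-t)<0$. So $\rho$ is constant from $c$ to $t+1$. Therefore
$$c\le N,\qquad\sigma_{c+1}=1,\qquad\sigma_{c+2}=2.$$

Let $\Omega\subseteq Z$ be the set of full vectors that attain these last two minima. It is open, dense and closed under nonzero scaling. For $u\in\Omega$, let $(f_u,g_u)$ span $S_{c+1}(u)$. We have $f_u\ne0$, since otherwise regularity would give $g_u(A)u=0$ with $g_u\neq0$ and $\deg g_u\le c+s<d$. Put $r_u=g_u/f_u$.

**Step 2: Show that a linear factor does not change $r_u$.** Let $u\in\Omega$, and let $(f_1,g_1),(f_2,g_2)$ be a basis of $S_{c+2}(u)$. For every $\lambda\in\mathbb C$,
$$0\ne(x-\lambda)S_{c+1}((A-\lambda I)u)\subseteq S_{c+2}(u).$$
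So some nonzero element of $S_{c+2}(u)$ vanishes at $\lambda$ in both coordinates. Hence $f_1g_2-f_2g_1$ vanishes at every $\lambda$ and is the zero polynomial.

It follows that any two nonzero elements of $S_{c+2}(u)$ are proportional over $\mathbb C(x)$. This space also contains $(f_u,g_u)$. Therefore $r_{(A-\lambda I)u}=r_u$ whenever $(A-\lambda I)u\in\Omega$.

**Step 3: Show that $r_u$ is locally constant.** Fix $u_0\in\Omega$. Every $u\in Z$ near $u_0$ equals $f(A)u_0$ for some $f\in P_d$ near the constant $1$. By continuity of the roots of $x^{d-1}f(1/x)$,
$$f=f(0)\prod_{i=1}^{d-1}(1-\tau_ix)$$
with all $\tau_i$ near $0$. Every partial product, applied to $u_0$, then lies in $\Omega$. Step 2 gives $r_u=r_{u_0}=:r$.

**Step 4: Bound the rank.** Write $r=p/q$ in lowest terms, and put $k=c-\delta(r)$. For $u$ near $u_0$ we have $(f_u,g_u)=\theta_u\cdot(q,p)$ for a nonzero polynomial $\theta_u$ of degree at most $k$. In particular $k\geq0$, and $\Pi E_r\theta_u(A)u=0$.

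Apply Lemma A.2 to the single map $\Pi E_r$ on $Z$, with $s_1=0$, and call the resulting minima $\sigma'_j$. Each minimum is attained on a dense set, so $\sigma'_{k+1}\ge1$. Since $\sigma'_0=0$, convexity and integrality show that every increment from index $k$ onward is at least $1$. Hence $\sigma'_d\ge d-k$.

Taking $u$ full, we see that the kernel of $\Pi E_r$ on $Z$ has dimension at least $d-k$. Therefore $C_r(Z(v),Z(w))\le\delta(r)+k=c\le N$. ∎

**Lemma A.4** (Uniqueness). If $(v,w)$ is regular and $r\ne r'$, then
$$C_r(Z(v),Z(w))+C_{r'}(Z(v),Z(w))\ge d-s.$$

*Proof.* Write $r=p/q$ and $r'=p'/q'$ in lowest terms. The polynomial $f=p'q-pq'$ is nonzero and has degree at most $\delta(r)+\delta(r')+s$. Also
$$f(A)=E_r\,q'(A)-E_{r'}\,q(A).$$
By (1.1) and regularity,
$$d-\deg f\le\operatorname{rk}(f(A)Z(v),Z(w))\le\operatorname{rk}(E_rZ(v),Z(w))+\operatorname{rk}(E_{r'}Z(v),Z(w)).$$
Adding $\delta(r)+\delta(r')$ proves the claim. ∎

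The next lemma turns bounds on cyclic subspaces into a bound on the whole space. Its perturbation step is standard for spaces of matrices of bounded rank (Flanders, 1962; Brešar and Šemrl, 1999).

**Lemma A.5** (Min–Max Formula). For any matrix $E$ and any $A$-invariant subspaces $V,W$,
$$\max_{v\in V,\,w\in W}\operatorname{rk}(EZ(v),Z(w))=\min_{a,b\ne0}\big[\deg a+\deg b+\operatorname{rk}(Eb(A)V,a(A)W)\big].$$

*Proof.* The inequality "$\le$" follows from (1.1). We prove the reverse.

**Step 1: Treat one side.** We claim that every linear map $\Phi$ on $V$ has a monic divisor $b$ of $\mu$ with
$$\deg b+\dim\Phi\, b(A)V=\max_{v\in V}\dim\Phi Z(v).\tag{A.3}$$

Choose $v\in V$ so that, for every monic divisor $b$ of $\mu$, the vector $b(A)v$ maximizes $\dim\Phi Z(\cdot)$ on $b(A)V$. This is a finite list of dense open conditions. Let
$$S=\{f\in\mathbb C[x]:\Phi f(A)v=0\}.$$
This vector space contains $\mu$. Let $b$ be the monic greatest common divisor of its elements, and put $u=b(A)v$. Since $\Phi Z(v)\cong\mathbb C[x]/S$ and $\Phi Z(u)\cong b\,\mathbb C[x]/S$,
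$$\dim\Phi Z(u)=\dim\Phi Z(v)-\deg b.$$
So it suffices to show that $\Phi\, b(A)V\subseteq\Phi Z(u)$.

Let $f$ be a polynomial with $bf\in S$, and let $u'\in b(A)V$. We show that $\Phi f(A)u'\in\Phi Z(u)$. Choose polynomials $g_i$ so that the vectors $\Phi g_i(A)u$ form a basis of $\Phi Z(u)$. For $\tau\ne0$, the space $\Phi Z(u+\tau u')$ contains the vectors
$$\Phi g_i(A)(u+\tau u')\qquad\text{and}\qquad\tau^{-1}\Phi f(A)(u+\tau u')=\Phi f(A)u'.$$
If $\Phi f(A)u'\notin\Phi Z(u)$, these are independent for small $\tau$. That contradicts the maximality of $u$.

The polynomials $f$ with $bf\in S$ have no common factor. So $1=\sum_if_i\eta_i$ for some such $f_i$ and some polynomials $\eta_i$. Since $b(A)V$ is invariant,
$$\Phi u'=\sum_i\Phi f_i(A)\big(\eta_i(A)u'\big)\in\Phi Z(u).$$
This proves (A.3).

**Step 2: Treat both sides.** Let $m$ be the maximum in the lemma. For each $w\in W$, apply (A.3) to $\Phi=\Pi_{Z(w)}E$. It gives a monic divisor $b$ of $\mu$ with
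$$\deg b+\operatorname{rk}(Eb(A)V,Z(w))\le m.$$
For fixed $b$, this condition defines an algebraic subset of $W$. There are finitely many choices of $b$, so one of them works for all $w\in W$.

Now apply (A.3) on $W$ to the orthogonal projection onto $Eb(A)V$. It gives $a$ with $\deg a+\operatorname{rk}(Eb(A)V,a(A)W)\le m-\deg b$. ∎

*Proof of Theorem 4.1.* Fix $t$, and let $N$ be the largest rank of $M_s(v)^{(t)}$ over full $v$. By (A.1), this rank is attained at every full $v$ outside the zero set of a nonzero polynomial in $v,\bar v$. So it is attained almost everywhere.

**Part 1: Upper Bound.** The size of the block and Propositions 4.1 and 3.1(a) give $N\le\min\{t,T+1-t,\kappa_s(A)\}$.

**Part 2: Lower Bound.** If $N=\min\{t,T+1-t\}$, we are done. Otherwise (A.2) holds, and we must show that $\kappa_s(A)\le N$.

Fix a full vector $v_0$ and put $Z_0=Z(v_0)$. Lemma A.3 gives $r$ with $C_r(Z_0,Z_0)\le N$. Triangularize $A$ on $\mathbb C^n/Z_0$. This yields a sequence of pairs of invariant subspaces from $(Z_0,Z_0)$ to $(\mathbb C^n,\mathbb C^n)$, in which each step enlarges one subspace by one dimension. We show that $C_r\le N$ along the whole sequence.

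Suppose $C_r(V,W)\le N$, and let $(V',W')$ be the next pair. Each rank in the minimum of Lemma A.5 grows by at most one, so $C_r(V',W')\le N+1$.

Choose $(v,w)\in V'\times W'$ that is regular and attains the maximum defining $C_r(V',W')$. Such a pair exists because each requirement is a nonempty Zariski-open condition on $(v,\bar w)$. For regularity, $(v_0,v_0)$ is a witness.

Lemma A.3 gives $r'$ with $C_{r'}(Z(v),Z(w))\le N$. Since $2N+1<d-s$, Lemma A.4 forces $r'=r$. Hence
$$C_r(V',W')=C_r(Z(v),Z(w))\le N.$$

By induction, $C_r(\mathbb C^n,\mathbb C^n)\le N$. Lemma A.5 now gives $a$ and $b$ with
$$\delta(r)+\deg a+\deg b+\operatorname{rank}\big(a(A)^*E_r\,b(A)\big)\le N.$$
With $r=p/q$ in lowest terms, the left side is the $s$-cost of $(a,pb,qb)$. ∎

### A.2 Hermitian or Unitary Structure for Large Degree

*Proof of Theorem 4.4.* **Part 1: Sufficiency.** The matrix $B^*-B$ has the form $A^*q(A)-p(A)$ with $\deg q=0$ and $\deg p=1$. The matrix $B^*B-I$ has this form with $\deg q=1$ and $\deg p\le1$. In each case $(a,pb,qb)$ has $s$-cost at most $N$, and Proposition 4.1 applies.

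**Part 2: Necessity.** Theorem 4.2 gives a triple of $s$-cost at most $N$. Write it as $(a,pb,qb)$, with $r=p/q$ in lowest terms. Then
$$\delta(r)+\deg a+\deg b+\operatorname{rank}\big(a(A)^*E_r\,b(A)\big)\le N.\tag{A.4}$$

Let $H$ be the restriction of $A$ to $Z=Z(v)$, for a full $v$. Put
$$F=H^*q(H)-p(H),\qquad m=\operatorname{rank}F,\qquad k=\max(\deg p,\deg q).$$
Since $F$ is the compression of $E_r$ to $Z$, (1.1) and (A.4) give $m\le N-\delta(r)$. Hence $k+m\le s+N$. Below, a bar on a polynomial or rational function conjugates its coefficients.

**Step 1: Show that $\bar r\circ r$ is the identity.** Let
$$U=\{u\in Z:F\,(p^iq^{k-1-i})(H)u=0\ \text{ for }0\le i<k\}.$$
This subspace has codimension at most $km$. For $u\in U$, induction on $i$ gives
$$(H^*)^iq(H)^ku=(p^iq^{k-i})(H)u\qquad(0\le i\le k).$$

We have $F^*=\bar q(H^*)H-\bar p(H^*)$. So whenever $u$ and $Hu$ both lie in $U$,
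$$F^*q(H)^ku=\Theta(H)u,\qquad\text{where }\ \Theta=q^k\cdot\big(x\,\bar q(r)-\bar p(r)\big).$$
Here $\Theta$ is a polynomial of degree at most $k^2+1$. The identity holds on a subspace of codimension at most $2km$, so $\operatorname{rank}\Theta(H)\le2km+m$.

If $\Theta\ne0$, then (1.1) gives
$$d\le k^2+1+2km+m\le(k+m)^2+1\le(s+N)^2+1,$$
contrary to the hypothesis. So $\Theta=0$. This rules out constant $r$ and gives $\bar r(r(x))=x$. Comparing degrees, $k=1$.

**Step 2: Identify the line or circle.** Write $q=g_{11}x+g_{10}$ and $p=-(g_{01}x+g_{00})$. Then
$$E_r=g_{11}A^*A+g_{10}A^*+g_{01}A+g_{00}I,$$
and the matrix $G=\begin{pmatrix}g_{11}&g_{10}\\g_{01}&g_{00}\end{pmatrix}$ is invertible because $r$ is nonconstant. The equality $\bar r=r^{-1}$ of Möbius maps says that $G^*=\omega G$, where necessarily $|\omega|=1$. After multiplying $p$ and $q$ by a square root of $\omega$, we may assume that $G$ is Hermitian.

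If $g_{11}=0$, then $g_{01}\ne0$. Put $B=i(g_{01}A+\tfrac12g_{00}I)$. Then $B-B^*=iE_r$ and $\delta(r)=\max(0,1-s)$. So (A.4) is the first alternative.

If $g_{11}\ne0$, normalize it to $1$. Then $\delta(r)=1$ and
$$E_r=(A+g_{10}I)^*(A+g_{10}I)-\gamma I,\qquad\gamma=-\det G\in\mathbb R\setminus\{0\}.$$
If $\gamma<0$, then $F$ is positive definite and $m=d>N$, which is impossible. So $\gamma>0$. With $B=(A+g_{10}I)/\sqrt\gamma$, inequality (A.4) is the second alternative.

Finally, suppose $A$ is nonderogatory. Then the factors $a(A)^*$ and $b(A)$ lower a rank by at most $\deg a+\deg b$, so both may be replaced by $I$. ∎
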